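# When Coded Placement Helps: Nearly Equal Cache Sizes and Delivery from the Requested Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded placement for any number $K$ of users with unequal cache sizes, beyond the small memory regime. The placement is arbitrary, linear or not, and the delivery signal is any function of the requested files. Suppose there are $N\ge K(K+1)/2$ files and every cache size is sufficiently close to $tN/K$, where $t\in(0,K-1)$ is not an integer. Let $s=\lceil t\rceil$. We prove that coded placement lowers the worst-case load if and only if the largest cache is strictly larger than the $s$-th smallest. We determine the optimal load under uncoded placement and bound the gain of coded placement from both sides. The bounds coincide when $s=1$, when $s\ge K-2$, and when one cache is larger and the others are equal. If only distinct demands must be served and $N\ge K^2$, we solve the last case for all cache sizes.

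## I. Introduction

Coded caching [1] fills the users' memories in a *placement phase* so that multicast signals can serve several requests at once in a *delivery phase*. For equal cache sizes, the best load under uncoded placement is known [2], [3]. For unequal cache sizes, Ibrahim, Zewail and Yener [4] have found it for three users, and for $K$ users whose total memory is at most one copy or at least $K-1$ copies of the library.

Unequal caches also create opportunities for *coded placement*. Reference [5] has solved the two-user problem and shown that coding across files is needed there. Reference [6], our starting point, lets users with large caches store coded pieces and resolve them from signals meant for other users. Its schemes cover three users, and $K$ users with small memories. It leaves open which differences in cache sizes can be exploited in general, and how large the gain can be.

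In this work, we study these questions for any $K$, in the model of [4], where the signal is a function of the requested files. For nearly equal caches and enough files, we find a threshold. If the total memory lies strictly between $s-1$ and $s$ copies of the library, $s\le K-1$, then differences among the $s$ smallest caches give no gain by themselves, while any other difference gives a strict gain. We also improve on the technique of [6]. In our schemes, a user need not resolve its cache: the server chooses the multicast coefficients so that the unresolved part cancels.

Our converse adapts the argument behind [7, Theorem 4], which treats equal caches. We keep track of how much each cache reveals about each number of files, and then average over user orders with unequal weights.

*Notation:* $[K]=\{1,\dots,K\}$, $(x)^+=\max\{x,0\}$, and $\mathbf 1$ is the all-ones vector. We write $\mathcal S\cup k$ and $\mathcal S\setminus k$ for adding and removing one element.

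## II. System Model

A server has $N\ge K\ge2$ independent uniform files $W_1,\dots,W_N$, each of $F$ symbols over $\mathbb F_{2^r}$. By grouping symbols, we may take $r$ as large as needed. User $k$ stores an arbitrary function $Z_k$ of the library, of size $M_kF$. We set $m_k=M_k/N$ and assume $m_1\le\dots\le m_K$.

For a demand $\mathbf d\in[N]^K$, the server broadcasts a signal $X_{\mathbf d}$ of at most $RF$ symbols. User $k$ must recover $W_{d_k}$ with error probability vanishing as $F\to\infty$. As in [4, Definition 2] and in the schemes of [6], we assume throughout that

$$X_{\mathbf d}\text{ is a function of }W_{d_1},\dots,W_{d_K}. \tag{1}$$

The infimum of the achievable loads $R$ is $R^*$. It is denoted by $R^*_{\rm uncoded}$ when the placement is uncoded, and by $R^*_{\rm dist}$ when only demands with distinct entries must be served.

For an integer $t$, the placement of [1], which we call $\mathrm{MAN}_t$, has $m_k=t/K$. By [3], it serves any demand with $N_e$ distinct files with load

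$$\frac{\binom K{t+1}-\binom{K-N_e}{t+1}}{\binom Kt}\le\frac{K-t}{t+1}. \tag{2}$$

Our schemes use Reed–Solomon syndromes.

**Definition 1.** Fix distinct field elements $\alpha_1,\dots,\alpha_N$ and let $\mathbf v_n=(1,\alpha_n,\dots,\alpha_n^{\nu-1})$. The *$\nu$-syndrome* of $(x_1,\dots,x_N)$ consists of $N-\nu$ linear combinations that span all $\sum_n\lambda_nx_n$ with $\sum_n\lambda_n\mathbf v_n=\mathbf 0$.

If a list $(d_k)_{k\in\mathcal T}$, $\mathcal T\subseteq[K]$, has at least $\nu+1$ distinct entries, then there are coefficients with

$$\sum_{k\in\mathcal T}\beta_k\mathbf v_{d_k}=\mathbf 0,\qquad \beta_k\ne0\ \text{ for all }k\in\mathcal T. \tag{3}$$

Indeed, each $\mathbf v_{d_k}$ is in the span of the others, so the space of linear dependencies lies in no coordinate hyperplane. Over a field with more than $K$ elements, it is then not covered by these hyperplanes.

## III. Results

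Fix $s\in[K-1]$, and write $\ell=K-s$ and $\sigma=s(s+1)/2$. Define

$$L_s(\mathbf m)=1+\frac1\sigma\Big(s\ell-\sum_{k=1}^K(K-k+1)m_k\Big),$$

$$G_s(\mathbf m,\mathbf c)=\frac1\sigma\sum_{a=1}^{K-1}\binom{K-a+1}{2}\frac{c_a\,(m_{a+1}-m_a)}{N-c_a}.$$

At $\mathbf m=\frac tK\mathbf 1$ with $t\in\{s-1,s\}$, we have $L_s=(K-t)/(t+1)$. We use three choices of $\mathbf c$:

$$c_a^+=(a-s+1)^+,\qquad c_a^{\rm d}=a,\qquad c_a^-=\begin{cases}0,&a<s,\\ a/s,&s\le a\le K-2,\\ K-s,&a=K-1.\end{cases}$$

All four theorems assume (1). The first is a converse for arbitrary cache sizes.

**Theorem 1.** *For every $\mathbf m$:*

*(a) if $N\ge\binom{\ell+2}2$, then $R^*\ge L_s(\mathbf m)-G_s(\mathbf m,\mathbf c^+)$;*

*(b) if $N\ge\binom{K+1}2$, then $R^*_{\rm dist}\ge L_s(\mathbf m)-G_s(\mathbf m,\mathbf c^{\rm d})$.*

The next theorem gives the uncoded benchmark.

**Theorem 2.** *We have $R^*_{\rm uncoded}=L_s(\mathbf m)$ on the $K$-dimensional polytope $\mathcal P_s$ defined in Section V. For each $t\in(s-1,s)$, this polytope contains all nondecreasing vectors sufficiently close to $\frac tK\mathbf 1$.*

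Our main result decides when this benchmark can be beaten.

**Theorem 3.** *Let $t\in(s-1,s)$. There is $\rho>0$, depending only on $K$ and $t$, such that if $\max_k|Km_k-t|\le\rho$ and $N\ge\binom{\ell+2}2$, then*

$$G_s(\mathbf m,\mathbf c^-)\le R^*_{\rm uncoded}-R^*\le G_s(\mathbf m,\mathbf c^+). \tag{4}$$

*Under these conditions:*

*(a) $R^*<R^*_{\rm uncoded}$ if and only if $m_K>m_s$;*

*(b) if $s=1$, or $s\ge K-2$, or $m_{s+1}=\dots=m_{K-1}$, then*

$$R^*=L_s(\mathbf m)-G_s(\mathbf m,\mathbf c^+).$$

For $K\le4$, part (b) covers every $s$. On the whole polytope, we obtain the order of the gain.

**Corollary 1.** *Assume (1) and fix $\mathbf m\in\mathcal P_s$. As $N\to\infty$, the gain $R^*_{\rm uncoded}-R^*$ is $O(1/N)$. It is $\Theta(1/N)$ if $\mathbf m$ is in the interior of $\mathcal P_s$.*

Larger gains are possible when the demands are distinct.

**Theorem 4.** *(a) Let $t\in(s-1,s)$ and $N\ge\binom{K+1}2$. If $m_1=\dots=m_s$ and $\mathbf m$ is sufficiently close to $\frac tK\mathbf 1$, in terms of $K$ and $t$ only, then*

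$$R^*_{\rm dist}=L_s(\mathbf m)-G_s(\mathbf m,\mathbf c^{\rm d}).$$

*(b) Let $N\ge K^2$. For all $0\le m_1=\dots=m_{K-1}\le m_K\le1$,*

$$R^*_{\rm dist}=\max_{s\in[K-1]}\max\Big\{L_s(\mathbf m)-G_s(\mathbf m,\mathbf c^{\rm d}),\ 1+\frac{2s(K-1-s)-K(K-1)m_1}{s(s+1)}\Big\}.$$

**Remark 1.** For $s=1$, all three choices of $\mathbf c$ give the gain in [6, Theorem 2]. For $K=3$ and $s=2$, (4) gives the gain $(m_3-m_2)/(3(N-1))$. This is the gain of the Region II scheme of [6], although [6, Theorem 1] prints $m_2-m_1$ in the numerator.

**Remark 2.** In Theorem 4(a), if $s\ge2$ and $m_K>m_s$, then $R^*_{\rm dist}<R^*$ by Theorem 1(a). Hence it is not enough to design a coded placement for distinct demands. For equal caches, the role of repeated demands in converses was observed in [7], [8].

**Remark 3.** For $s=K-1$, Theorems 1(a) and 3 hold without assumption (1). This is shown at the end of Section IV.

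## IV. Proof of Theorem 1

Entropies are normalized by the file size. We omit the finitely many Fano terms, which vanish as $F\to\infty$. Let $g_k(j)$ be the average of

$$I(Z_k;W_{n_j}\mid W_{n_1},\dots,W_{n_{j-1}})=1-H(W_{n_j}\mid Z_k,W_{n_1},\dots,W_{n_{j-1}})$$

over all orderings of the files. Then $g_k$ is nondecreasing and $\sum_{j=1}^Ng_k(j)\le M_k$.

### A. A Bound for Each User Order

**Lemma 1.** *Let $q=1$ if all demands are served, and $q=s$ if distinct demands are served. For every permutation $\pi$ of the users,*

$$\sigma R+\sum_{p=1}^K\Big[(s-p+1)^+g_{\pi(p)}(1)+\sum_{j=q+\max\{1,p-s\}}^{q+\ell}g_{\pi(p)}(j)\Big]\ge\sigma+s\ell. \tag{5}$$

*Proof.* Relabel the users so that $\pi$ is the identity. Select $\ell$ files $U_1,\dots,U_\ell$ and $q$ further *spare* files. For $i\in[s]$, let $X_i$ be the signal for the following demand: user $i+n$ requests $U_n$ for each $n\in[\ell]$, and the other $s$ users request spare files, distinct ones if $q=s$.

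Let $Y_i=(X_i,\dots,X_s)$, and let $H'$ denote entropy conditioned on the spare files. For a function $E$ of the selected files, put

$$\Phi_k(E)=H'(Z_k\mid E)-H'(Z_k\mid U_1,\dots,U_\ell).$$

This is nonnegative, and it does not increase when $E$ is enlarged. By (1), each $Y_i$ is a function of the selected files.

User $k=i+n$ decodes $U_n$ from $(Z_k,X_i)$, so

$$H'(U_n\mid Y_i,U_{<n})=\Phi_k(Y_i,U_{<n})-\Phi_k(Y_i,U_{\le n}). \tag{6}$$

Sum (6) over $i\in[s]$ and $n\in[\ell]$. For fixed $i$, the left sides add up to $\ell-H'(Y_i)$. For fixed $k$, the right sides telescope, because

$$\Phi_k(Y_i,U_{\le n})\ge\Phi_k(Y_{i-1},U_{<n+1}).$$

Their sum is at most $\Phi_k(U_{<k-s})$ if $k>s$, and at most $\Phi_k(Y_k)$ if $k\le s$. Therefore

$$s\ell\le\sum_{k\le s}\big[\Phi_k(Y_k)+H'(Y_k)\big]+\sum_{k>s}\Phi_k(U_{<k-s}). \tag{7}$$

For $k\le s$, the chain rule gives

$$\Phi_k(Y_k)+H'(Y_k)=\Phi_k(\emptyset)+H'(Y_k\mid Z_k)\le\Phi_k(\emptyset)+\sum_{i=k}^sH'(X_i\mid Z_k).$$

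When $i\ge k$, user $k$ decodes a spare file $W$ from $(Z_k,X_i)$. Hence

$$R\ge H(X_i\mid Z_k)\ge1-I(Z_k;W)+H'(X_i\mid Z_k).$$

Substitute these bounds in (7) and average over the choice of files. The term $I(Z_k;W)$ becomes $g_k(1)$, and $\Phi_k(U_{<n})$ becomes $\sum_{j=q+n}^{q+\ell}g_k(j)$. This is (5). ∎

### B. Averaging over Orders

Let $g$ be nondecreasing on $[N]$ with sum at most $M$, and let $\gamma\ge0$. Suppose that weights $\omega$ satisfy $\sum_{j\le i}\omega(j)\ge i\gamma$ for all $i$, with equality at $i=N$. Summation by parts gives

$$\sum_j\omega(j)g(j)\le\gamma M. \tag{8}$$

**Lemma 2.** *Let $J\ge2$ and $N\ge\binom{J+1}2$. Let $f_1,\dots,f_J$ be nondecreasing on $[N]$, with sums at most $\mu_1,\dots,\mu_J$, and set $\mu_0=0$. Some permutation $\pi$ of $[J]$ satisfies*

$$\sum_{p=1}^J\sum_{j=p}^Jf_{\pi(p)}(j)\le\sum_{i=1}^J\theta_i(\mu_i-\mu_{i-1}),\qquad\theta_i=\frac{\binom{J-i+2}2}{N-i+1}.$$

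*Proof.* We have $1\ge\theta_1\ge\dots\ge\theta_{J+1}=0$. Put $\gamma_i=\theta_i-\theta_{i+1}$. Starting from the natural order, move the single index $i\ge2$ to the front with probability $\gamma_i$, and move nothing with probability $1-\theta_2$.

The expected coefficient of $f_i(j)$ on the left side is

$$\omega_i(j)=\begin{cases}\gamma_i,&j<i,\\ 1-\theta_{i+1},&j=i,\\ 1,&i<j\le J,\\ 0,&j>J.\end{cases}$$

These weights are at least $\gamma_i$ for $j\le J$. They add up to $N\gamma_i$, since $(N-i+1)\gamma_i=J-i+1-\theta_{i+1}$. By (8), the expected left side is at most $\sum_i\gamma_i\mu_i$, which equals the right side. ∎

### C. Completing the Proof

For part (a), take $q=1$ and keep users $1,\dots,s-1$ in their positions. Their weights in (5) are nonincreasing in $j$, so by (8) user $p<s$ contributes at most $(K-p+1)m_p$.

The user in position $s-1+i$, for $i\in[\ell+1]$, contributes $\sum_{j=i}^{\ell+1}g(j)$. Apply Lemma 2 to users $s,\dots,K$ with $J=\ell+1$. For some order, their total contribution is at most

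$$\binom{\ell+2}2m_s+\sum_{a=s}^{K-1}\binom{K-a+1}2\frac{M_{a+1}-M_a}{N-c_a^+}=\sum_{k=s}^K(K-k+1)m_k+\sigma G_s(\mathbf m,\mathbf c^+).$$

This proves (a).

For part (b), take $q=s$. Since $g$ is nondecreasing, the user in position $p$ contributes at most $\sum_{j=p}^Kg(j)$. Lemma 2 with $J=K$ gives the claim. ∎

To prove Remark 3, let $\ell=q=1$. In the proof of Lemma 1, replace $U_1$ by all $N-1$ non-spare files, and replace $X_i$ by the corresponding $N-1$ signals. All files are now selected, so (1) is not needed. Dividing by $N-1$ gives (5), with $g_k(2)$ replaced by the mean $\bar g_k$ of $g_k(2),\dots,g_k(N)$. The sequence $(g_k(1),\bar g_k,\dots,\bar g_k)$ is nondecreasing with sum at most $M_k$, so the rest of the proof applies unchanged.

## V. Proof of Theorem 2

Under uncoded placement, $g_k$ is constant and at most $m_k$. Hence (5) gives $R^*_{\rm uncoded}\ge L_s(\mathbf m)$.

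For achievability, let $a\in[K-1]$, $\mathcal A=[a]$, $\mathcal B=[K]\setminus\mathcal A$ and $b=K-a$. We construct a scheme $\mathsf U_{a,h}$ for each integer $h$ with

$$\max\{1,s-a+1\}\le h\le\min\{s,b\}.$$

Schemes are described for one block of symbols and repeated along the files.

### A. Placement Phase

Each file has the following subfiles $W_{n,\mathcal S}$, and user $k$ stores those with $k\in\mathcal S$.

- If $|\mathcal S|=s$ and $|\mathcal S\cap\mathcal B|\ge h$, the subfile has $h$ symbols. When $|\mathcal S\cap\mathcal B|=h$, we label them by the elements of $\mathcal S\cap\mathcal B$.
- If $|\mathcal S|=s-1$ and $|\mathcal S\cap\mathcal B|\le h-2$, the subfile has $b-h+1$ symbols.

Let $\mathbf p^{a,h}$ be the resulting normalized cache vector. We define $\mathcal P_s$ as the convex hull of $\frac{s-1}K\mathbf 1$, $\frac sK\mathbf 1$ and all the $\mathbf p^{a,h}$.

### B. Delivery Phase

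1. For each $(s+1)$-set $\mathcal T$ with $|\mathcal T\cap\mathcal B|\ge h+1$, the server sends $\bigoplus_{k\in\mathcal T}W_{d_k,\mathcal T\setminus k}$.
2. For each $s$-set $\mathcal T$ with $|\mathcal T\cap\mathcal B|\le h-1$, it sends the XOR of one block of $b-h+1$ symbols for each $k\in\mathcal T$. The block is $W_{d_k,\mathcal T\setminus k}$ if that subfile exists. Otherwise, $k\in\mathcal A$ and $|\mathcal T\cap\mathcal B|=h-1$. The block then lists, for each $e\in\mathcal B\setminus\mathcal T$, the symbol labeled $e$ in $W_{d_k,(\mathcal T\setminus k)\cup e}$.

### C. Achievability

Each symbol that user $k$ lacks is sent to it exactly once, and the other terms of that sum are in its cache. Hence all users decode.

To compute the load, give weight $s-|\mathcal S\cap[k]|$ to each symbol of $W_{d_k,\mathcal S}$ sent to user $k$. The terms of a transmitted symbol have weights $s,s-1,\dots,1$, and one further weight $0$ in step 1. Here we use that $e>k$ in step 2. Thus every transmitted symbol has total weight $\sigma$.

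Counting pairs gives $\sum_{k\notin\mathcal S}|\mathcal S\cap[k]|=\sum_{j\in\mathcal S}(K-j)-\binom{|\mathcal S|}2$. For $|\mathcal S|\in\{s-1,s\}$, it follows that

$$\sum_{k\notin\mathcal S}\big(s-|\mathcal S\cap[k]|\big)=\sigma+s\ell-\sum_{j\in\mathcal S}(K-j+1).$$

Summing over the symbols of a file shows that the load is $L_s(\mathbf p^{a,h})$. Since $L_s$ is affine, memory sharing achieves it on all of $\mathcal P_s$.

### D. The Shape of the Polytope

Compare users $1$ and $K$ by exchanging them in each $\mathcal S$. The number of symbols per file stored by a user of $\mathcal B$ exceeds that of a user of $\mathcal A$ by

$$\binom{a-1}{s-h}\Big[h\binom{b-1}{h-1}-(b-h+1)\binom{b-1}{h-2}\Big]=\binom{a-1}{s-h}\binom{b-1}{h-1}>0. \tag{9}$$

Thus $\mathbf p^{a,h}$ is a *step at $a$*: it is constant except for one upward jump after coordinate $a$.

Choose any step $\mathbf p^a$ at each $a\in[K-1]$, with jump $\varepsilon_a$. Every nondecreasing vector $\mathbf y$ has a unique representation

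$$\mathbf y=w_0\tfrac{s-1}K\mathbf 1+\sum_{a=1}^{K-1}w_a\mathbf p^a+w_K\tfrac sK\mathbf 1,\qquad\sum_{a=0}^Kw_a=1. \tag{10}$$

Here $w_a=(y_{a+1}-y_a)/\varepsilon_a\ge0$ for $a\in[K-1]$. At $\mathbf y=\frac tK\mathbf 1$, both $w_0=s-t$ and $w_K=t-s+1$ are positive, and they remain positive nearby. This completes the proof. ∎

## VI. Proof of Theorem 3

An *$(a,c)$-scheme* is a scheme associated with a step $\mathbf p$ at $a$, with jump $\varepsilon$, where $\mathbf p$ does not depend on $N$. Its load is $L_s(\mathbf p)$. Users in $\mathcal A$ store $Np_1$ files, and users in $\mathcal B$ store only $Np_K-c\varepsilon$ files. In particular, $\mathsf U_{a,h}$ is an $(a,0)$-scheme.

**Lemma 3.** *Suppose there is an $(a,c_a)$-scheme for each $a\in[K-1]$, with $0\le c_a\le K-1$. Then $L_s(\mathbf m)-G_s(\mathbf m,\mathbf c)$ is achievable in a neighborhood of $\frac tK\mathbf 1$ that does not depend on $N$.*

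*Proof.* Define $\mathbf y$ by

$$y_1=m_1,\qquad y_{a+1}-y_a=\frac{M_{a+1}-M_a}{N-c_a}. \tag{11}$$

Since $N/(N-c_a)\le K$, the vector $\mathbf y$ is close to $\frac tK\mathbf 1$ whenever $\mathbf m$ is. Share memory among $\mathrm{MAN}_{s-1}$, the given schemes and $\mathrm{MAN}_s$, with the weights in (10). User $k$ stores $Ny_k-\sum_{a<k}c_a(y_{a+1}-y_a)=M_k$ files. The load is $L_s(\mathbf y)=L_s(\mathbf m)-G_s(\mathbf m,\mathbf c)$. ∎

### A. Scheme I: Resolving the Cache

We construct an $(a,a/s)$-scheme for $a\ge s$. It applies the idea of [6], which is related to interference elimination [9], to $\mathsf U_{a,1}$.

For each $e\in\mathcal B$, step 2 of $\mathsf U_{a,1}$ sends the $D=\binom as$ symbols

$$\bigoplus_{k\in\mathcal T}W_{d_k,(\mathcal T\setminus k)\cup e},\qquad\mathcal T\subseteq\mathcal A,\ |\mathcal T|=s. \tag{12}$$

Let $E_e$ be the space of linear forms in the symbols cached by user $e$ in $\mathsf U_{a,1}$. Let $E_{e,\mathbf d}$ be its subspace of forms involving only requested files. All the symbols (12) lie in $E_{e,\mathbf d}$. For every $\mathbf d$, fix a subspace $C_{e,\mathbf d}\subseteq E_{e,\mathbf d}$ that contains them and has dimension $\min\{D,\dim E_{e,\mathbf d}\}$.

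*1) Placement Phase:* User $e$ stores a basis of a subspace of codimension $D$ in $E_e$ that is complementary to every $D$-dimensional $C_{e,\mathbf d}$. There are finitely many demands, so such a subspace exists over a large field.

*2) Delivery Phase:* The server replaces (12) by a basis of $C_{e,\mathbf d}$.

*3) Achievability:* The load does not increase, and every user can compute the original signals. User $e$ obtains all of $E_e$ if $\dim C_{e,\mathbf d}=D$, and all of $E_{e,\mathbf d}$ otherwise. In both cases it decodes as in $\mathsf U_{a,1}$. It saves $D=\frac as\binom{a-1}{s-1}$ symbols, which is $a/s$ times the jump (9).

### B. Scheme II: Decoding Without Resolving the Cache

In $\mathsf U_{K-1,1}$, the first $K-1$ users run $\mathrm{MAN}_{s-1}$ among themselves, and user $K$ stores the whole library. We index the subfiles by the $(s-1)$-sets $\mathcal S\subseteq[K-1]$. Fix $\nu\in[K-1]$.

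*1) Placement Phase:* The first $K-1$ caches are unchanged. User $K$ stores

- the sums $P_{n,\mathcal Q}=\bigoplus_{j\in[K-1]\setminus\mathcal Q}W_{n,\mathcal Q\cup j}$, for all $n$ and all $(s-2)$-sets $\mathcal Q\subseteq[K-1]\setminus1$;
- the $\nu$-syndrome of $(W_{n,\mathcal S})_{n\in[N]}$, for each $\mathcal S$ with $1\notin\mathcal S$.

It saves $\nu\binom{K-2}{s-1}$ symbols, which is $\nu$ times the jump (9).

*2) Delivery Phase:* Suppose that at least $\nu+1$ distinct files are requested. Choose $\beta_1,\dots,\beta_K$ by (3), scaled so that $\beta_K=1$. The server sends

$$X_{\mathcal T}=\bigoplus_{k\in\mathcal T}\beta_kW_{d_k,\mathcal T\setminus k},\qquad\mathcal T\subseteq[K-1],\ |\mathcal T|=s.$$

*3) Achievability:* The first $K-1$ users decode because the coefficients are nonzero. In characteristic two, collecting the terms of each user gives

$$\bigoplus_{j\in[K-1]\setminus\mathcal S}X_{\mathcal S\cup j}=\bigoplus_{k=1}^{K-1}\beta_kW_{d_k,\mathcal S}\ \oplus\ \bigoplus_{k\in\mathcal S}\beta_kP_{d_k,\mathcal S\setminus k}.$$

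For $1\notin\mathcal S$, user $K$ knows the last sum, so it learns $\bigoplus_{k<K}\beta_kW_{d_k,\mathcal S}$. Its syndrome gives $\bigoplus_{k\le K}\beta_kW_{d_k,\mathcal S}$, and hence it obtains $W_{d_K,\mathcal S}$. It then recovers each $W_{d_K,\mathcal Q\cup1}$ from $P_{d_K,\mathcal Q}$. On these demands, we therefore have a $(K-1,\nu)$-scheme.

For $N=K$ and $s=\nu=K-1$, symmetrizing this scheme over the users gives the memory–load pair $(K-1-\frac1K,\frac1{K-1})$ of [10] for distinct demands.

### C. Combining the Schemes

In the proof of Lemma 3, use an uncoded scheme for $a<s$, Scheme I for $s\le a\le K-2$, and Scheme II with $\nu=\ell$ for $a=K-1$. This gives the load $L_s-G_s(\mathbf m,\mathbf c^-)$ whenever at least $\ell+1$ distinct files are requested.

Suppose that at most $\ell$ are requested. In Scheme II, the server then takes all $\beta_k=1$ and also sends the subfiles $W_{d_K,\mathcal S}$ with $1\notin\mathcal S$ uncoded. This adds $w_{K-1}\varepsilon_{K-1}=y_K-y_{K-1}$ to the load. By (2), the $\mathrm{MAN}_{s-1}$ part saves at least $w_0/\binom K{s-1}$ on such demands. The total load therefore does not increase if

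$$y_K-y_{K-1}\le w_0\Big/\binom K{s-1}, \tag{13}$$

which holds for small enough $\rho$. Together with Theorems 1(a) and 2, this proves (4).

Both $c_a^-$ and $c_a^+$ are positive exactly when $a\ge s$, which gives part (a). They agree for $a\le s$ and for $a=K-1$, and for all $a$ when $s=1$. This gives part (b). ∎

*Proof of Corollary 1.* The upper bound follows from Theorems 1(a) and 2. Let $\mathbf m$ be an interior point, let $\mathbf p=\mathbf p^{K-1,1}$ have jump $\varepsilon$, and let $\mathbf e_K$ be the last unit vector. For a small fixed $w>0$, the vector

$$\mathbf m'=\frac{\mathbf m+(w\varepsilon/N)\mathbf e_K-w\mathbf p}{1-w}$$

lies in $\mathcal P_s$ for every $N$. Use the uncoded scheme for $\mathbf m'$ on a fraction $1-w$ of each file, and Scheme I with $a=K-1$ on the rest. Scheme I saves at least $w\varepsilon$ files at user $K$, so the cache constraints hold. The load is $L_s(\mathbf m)-w\varepsilon/(\sigma N)$. ∎

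## VII. Proof of Theorem 4

### A. Part (a)

The converse is Theorem 1(b). Since $m_{a+1}=m_a$ for $a<s$, Lemma 3 reduces achievability to constructing an $(a,a)$-scheme for distinct demands, for each $a\ge s$.

*1) Placement Phase:* Let $\mathcal I$ be the set of pairs $(e,\mathcal Q)$, where $e\in\mathcal B$ and $\mathcal Q$ is an $s$-subset of $\mathcal A$. Each file has a subfile for every $s$-set $\mathcal S\subseteq[K]$. If $\mathcal S$ meets $\mathcal B$, the subfile has symbols $W^{(i)}_{n,\mathcal S}$, $i\in\mathcal I$. If $\mathcal S\subseteq\mathcal A$, it has $|\mathcal I|-1$ symbols. This combines one block of $\mathsf U_{a,1}$ with $|\mathcal I|-1$ blocks of $\mathrm{MAN}_s$, so it gives a step at $a$ with a jump of $\binom{a-1}{s-1}$ symbols.

User $k$ stores the subfiles with $k\in\mathcal S$, with one exception. Each $e\in\mathcal B$ fixes an $s$-set $\mathcal S_e\ni e$. For each index $i=(e,\mathcal Q)$, it stores only

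- the differences $W^{(i)}_{n,\mathcal S}\oplus W^{(i)}_{n,\mathcal S_e}$, for all $n$ and all $\mathcal S\ne\mathcal S_e$ containing $e$;
- the $s$-syndrome of $(W^{(i)}_{n,\mathcal S_e})_{n\in[N]}$.

It saves $s\binom as=a\binom{a-1}{s-1}$ symbols, as required.

*2) Delivery Phase:* For each $(s+1)$-set $\mathcal T\subseteq\mathcal A$, the server sends $\bigoplus_{k\in\mathcal T}W_{d_k,\mathcal T\setminus k}$. For every other $(s+1)$-set $\mathcal T$ and every $i\in\mathcal I$, it sends

$$X^{(i)}_{\mathcal T}=\bigoplus_{k\in\mathcal T}\beta_kW^{(i)}_{d_k,\mathcal T\setminus k}.$$

If $\mathcal T\setminus k\subseteq\mathcal A$, the subfile for user $k$ is one symbol short, and we pad it with a zero at index $(k,\mathcal T\setminus k)$. If $i=(e,\mathcal Q)$ and $e\in\mathcal T$, the coefficients are chosen by (3) with $\nu=s$ and $\beta_e=1$. Otherwise, they all equal one.

*3) Achievability:* The number of transmitted symbols is that of the uncoded combination above. Decoding needs checking only for user $e$ at the indices $i=(e,\mathcal Q)$. For every $\mathcal T\ni e$, its differences and syndrome determine

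$$W^{(i)}_{d_e,\mathcal S_e}\oplus\bigoplus_{k\in\mathcal T\setminus e}\beta_kW^{(i)}_{d_k,\mathcal T\setminus k}. \tag{14}$$

For $\mathcal T=\mathcal Q\cup e$, the padding makes $X^{(i)}_{\mathcal T}$ equal to the sum over $k$ in (14). Thus user $e$ learns $W^{(i)}_{d_e,\mathcal S_e}$. The differences then give $W^{(i)}_{d_e,\mathcal S}$ for all $\mathcal S\ni e$. Finally, (14) gives the interference in every other $X^{(i)}_{\mathcal T}$ with $e\in\mathcal T$, so user $e$ recovers its remaining symbols. ∎

### B. Part (b)

The first term in the maximum is a lower bound by Theorem 1(b).

For the second term, repeat the proof of Lemma 1 for users $1,\dots,K-1$, while user $K$ requests one more spare file. Now $q=s+1$, and $\ell$ is replaced by $K-1-s$. Average over the orders of these users, and let $g$ be the mean of their sequences. We obtain

$$\sigma R+\sigma g(1)+\sum_{j=1}^{K-1-s}(s+j)\,g(s+1+j)\ge\sigma+s(K-1-s).$$

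The weights on $g$ add up to $\binom K2\le N/2$, and for $i\le K$ the first $i$ weights add up to at least $i/2$. By (8), the terms in $g$ are at most $\binom K2m_1$. This gives the second term.

For achievability, use the coordinates $(y_1,y_K)$ from (11) with $c_{K-1}=K-1$. Any memory beyond $y_K=1$ is left unused. The scheme $\mathrm{MAN}_j$ attains the point $A_j=(j/K,j/K)$ with load $(K-j)/(j+1)$. Scheme II with $\nu=K-1$ attains $B_s=((s-1)/(K-1),1)$ with load $(K-s)/s$. Set $B_K=A_K$.

The triangles $A_{s-1}A_sB_s$ and $A_sB_sB_{s+1}$, for $s\in[K-1]$, cover the region $0\le y_1\le y_K\le1$. The first lower bound is tight at the vertices of the first triangle, and the second is tight at the vertices of the second. Both bounds are affine, so memory sharing completes the proof. ∎

## VIII. Numerical Results

Let $K=4$, $N=16$ and $\mathbf M=(6,6,6,7.4)$, and take $s=2$. For $\mathbf c^-$, the nonzero weights in (10) are $w_0=2/5$, $w_3=3/20$ and $w_4=9/20$, and (13) holds with equality. The loads are as follows.

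| Placement and demands | Load |
|---|---|
| Optimal uncoded placement | 1.0542 |
| Scheme I with memory sharing | 1.0511 |
| Optimal placement under (1), all demands | 1.0500 |
| Optimal placement under (1), distinct demands | 1.0474 |

Next, let $K=6$, $s=2$ and

$$\mathbf m=\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14,\tfrac12,\tfrac12\big)=\tfrac34\mathbf p^{4,1}+\tfrac14\cdot\tfrac13\mathbf 1.$$

Theorem 2 gives $R^*_{\rm uncoded}=5/3$. Consider instead the placement with eight equal subfiles, one for each pair of a small and a large cache. For this placement, the acyclic bound is at most $(6+4+2+1)/8=13/8$ in every user order. The lower bound of [4, Theorem 1] is therefore at most $13/8$ here, so it is not tight in general.

## IX. Conclusion

We have determined when coded placement helps for any number of users whose cache sizes are close to $tN/K$, with $t\in(0,K-1)$ not an integer. With enough files and delivery from the requested files, it helps exactly when $m_K>m_{\lceil t\rceil}$. In several cases we have also found the exact load, using schemes in which a user decodes its file without resolving its cache.

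Two questions remain open. The bounds in (4) do not meet when $s\ge2$ and $m_{s+1}<m_{K-1}$. Also, we have removed assumption (1) from the converse only for $s=K-1$.
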